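# The Hardness of Learning Nearly Minimum Simple Grammars in 2-Standard Form

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close a polynomial-time learner can come to a minimum simple (deterministic context-free) grammar in 2-standard form. Let $n$ be the least possible number of nonterminals. Under a sparse learning-parity-with-noise hypothesis, $O(n^{2-\epsilon})$ nonterminals cannot be guaranteed, even for finite languages given by a deterministic automaton. Prefix-membership and derivative oracles therefore do not help. Unless P = NP, no constant approximation factor can be guaranteed. These bounds use growing alphabets; over two letters, some factor greater than 1 remains NP-hard. Conversely, a grammar with $m$ terminals and thickness $t$ can be reduced to $O(n\min(m,n^2)\log^6(2nt))$ nonterminals in time polynomial in its size and $t$.

## 1. Introduction

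An inference algorithm is expected to return a description that is concise as well as correct. For regular languages both demands can be met at once, since Angluin's algorithm [An87] returns the minimum automaton.

Yokomori [Yo88] aims at the same outcome for simple languages. His grammars are in 2-standard form, and a grammar is *minimum* if it has the fewest nonterminals. His algorithm consults a prefix-membership oracle and a derivative oracle. Theorem 4.1 of that paper asserts a polynomial running time, and the proof sketch of its Lemma 4.2 concludes that the output is a minimum grammar. Later learners use other teachers [Is90], [TTWT04].

Minimization may look plausible here. Equivalence of simple grammars is decidable in polynomial time, and every simple language has an efficiently computable canonical form [BCFR06]. We know of no earlier bound on the approximability of minimum simple grammars. Among neighbouring problems, minimizing deterministic visibly pushdown automata is NP-complete [GMR20]. The smallest grammar for one word [CLL05] and the smallest additive 2-basis [BFRV15] are APX-hard, and related covering problems for strings are studied in [HRRV08]. Polynomial lower bounds on the approximation factor are known for nondeterministic automata [GS07].

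We prove that the minimality claim cannot be met even approximately, under the assumptions listed below. Let $n$ be the minimum number of nonterminals and $m$ the alphabet size.

1. Under a sparse learning-parity-with-noise (LPN) hypothesis, no polynomial-time learner with Yokomori's oracles guarantees $O(n^{2-\epsilon})$ nonterminals. Under learning with errors (LWE), the same bound holds for minimizing a given grammar in time polynomial in its size (Theorem 4.1).
2. No such learner achieves a constant factor unless P = NP. None achieves the factor $2^{(\log n)^{1-\epsilon}}$ unless NP has quasi-polynomial algorithms (Theorem 4.2).
3. The preceding results let $m$ grow. For $m=2$, some constant factor greater than 1 is NP-hard (Theorem 4.3).
4. The factor $O(\min(m,n^2)\log^6(2nt))$ is achievable from any given grammar, in time polynomial in its size and its thickness $t$ (Theorem 4.4).

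The first result rests on a language $Z$ whose powers are expensive: in a small grammar, each power used as a nonterminal forces many further nonterminals. Grammar size then measures the smallest additive basis of a set of exponents. Noisy linear equations provide exponents that have a small basis but look random. Pseudorandomness was used against automaton minimization in [GS07].

Section 2 fixes notation, and Section 3 describes minimum grammars in terms of languages. Section 4 proves the four theorems, and Section 5 states what remains open.

## 2. Preliminaries

For a language $X\subseteq\Sigma^*$, put $u\backslash X=\{w: uw\in X\}$ and $X/v=\{w: wv\in X\}$. The *norm* $\|X\|$ is the length of a shortest word of $X$. A language is *prefix-free* if none of its words is a proper prefix of another. We identify a word with its singleton language, and write $\varepsilon$ for the empty word.

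**Definition (Grammar).** A *simple grammar in 2-standard form* has rules $A\to a$, $A\to aB$ and $A\to aBC$, with at most one rule for each pair $(A,a)$. We assume that each nonterminal $A$ generates a nonempty language $L(A)$. The *thickness* is $\max_A\|L(A)\|$.

**[Convention]** Below, "grammar" means a grammar of this kind. Its languages are prefix-free and do not contain $\varepsilon$. We write $n(L)$, or $n$, for the least number of nonterminals of a grammar for $L$.

## 3. Characterization of Minimum Grammars

### 3.1 Prime Languages

The nonempty prefix-free languages form a monoid under concatenation, and the norm is additive on it. An element other than $\{\varepsilon\}$ is *prime* if it is not a product of two elements other than $\{\varepsilon\}$. Every element of norm 1 is prime. The following fact is known (see [BCFR06]).

**Lemma 3.1.** *Every nonempty prefix-free language factors uniquely into primes.*

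*Proof.* Existence follows by induction on the norm.

We next show that $XY=X'Y$ implies $X=X'$. Otherwise take a shortest word $w$ in the symmetric difference, say $w\in X$, and a shortest $y\in Y$. Then $wy=w'y'$ with $w'\in X'$ and $y'\in Y$, so $w'$ is a proper prefix of $w$. Minimality gives $w'\in X$, contradicting prefix-freeness.

Now let $XY=X'Y'$, with $X,X'$ prime and $\|X\|\le\|X'\|$. Take a shortest $x\in X$ and put $J=x\backslash X'$. Taking derivatives by $x$ gives $Y=JY'$. Hence $XJ=X'$ by cancellation. Primality gives $J=\{\varepsilon\}$, so $X=X'$ and $Y=Y'$. Induction finishes the proof. □

We may therefore treat these languages as words whose letters are primes.

### 3.2 Closed Families

**Definition (Closed family).** A finite family $N$ of nonempty languages not containing $\varepsilon$ is *closed* if, for each $X\in N$ and $a\in\Sigma$, the language $a\backslash X$ is empty or a product of at most two members of $N$. The empty product is $\{\varepsilon\}$.

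**Lemma 3.2.** *The number $n(L)$ is the least size of a closed family containing $L$. For any such family, each nonempty $w\backslash L$ is a product of at most $|w|+1$ members.*

*Proof.* The languages $L(A)$ of a grammar form a closed family. Conversely, take the members of a closed family as nonterminals. For each nonempty $a\backslash X$, choose a product $\alpha$ representing it and add the rule $X\to a\alpha$. Induction on word length shows that the nonterminal $X$ generates $X$. The second assertion follows from $a\backslash(XY)=(a\backslash X)Y$, which holds when $\varepsilon\notin X$. □

**Example 3.1.** Let $A=\{b^iab^i:i\ge0\}$ and $L=aAa$. The family $\{aAa,A,a,b\}$ is closed, since $a\backslash L=A\cdot a$, $a\backslash A=\{\varepsilon\}$ and $b\backslash A=A\cdot b$.

## 4. Inference of Small Grammars

### 4.1 Problem Setting

**Definition (Learner/Minimizer).** The *prefix-membership oracle* for $L$ returns a shortest word of $L$ with a given prefix, or reports that there is none. The *derivative oracle* decides whether $u\backslash L/v=u'\backslash L/v'$. A *learner* uses these oracles and outputs a grammar for $L$, in time polynomial in $m$, $n(L)$ and the thickness of a minimum grammar.

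A *minimizer* is a polynomial-time algorithm that receives a deterministic finite automaton (DFA) for a finite simple language and outputs a grammar for it.

**Lemma 4.1.** *Every learner yields a minimizer with the same guarantee on its output.*

*Proof.* Breadth-first search in the DFA answers prefix-membership queries. A DFA for $u\backslash L/v$ is obtained by changing the initial and final states, so a derivative query is a DFA equivalence test.

The derivatives $w\backslash L$ other than $\emptyset$ and $\{\varepsilon\}$ form a closed family. Hence $n(L)$ is at most the number of states. Each nonterminal of a minimum grammar is a factor of some derivative, so the thickness is also at most the number of states. □

The same argument covers any teacher that can be simulated in polynomial time from the DFA.

### 4.2 A Nearly Quadratic Lower Bound

Let $A=(a_1,\dots,a_M)$ be a list of positive integers below $T$, and let $M,D\ge2$.

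**Definition (Basis number).** The number $\beta_D(A)$ is the least size of a set $E$ of positive integers such that every $a_h$ is a sum of at most $D$ elements of $E$, with repetitions allowed. Clearly $\beta_D(A)\le M$.

Take the $M^2+2M+2$ letters $z,\#,s_i,b_i,p_{ij}$, where $1\le i,j\le M$. Define
$$Z=\{z\}\cup\{p_{ij}b_ib_j:1\le i,j\le M\},\qquad L_A=\bigcup_{h=1}^M s_h\,\#^{D-2}Z^{a_h}.$$
The language $Z$ is prefix-free and has norm 1, so it is prime.

**Lemma 4.2.** *With $\beta=\beta_D(A)$,*
$$\tfrac12M\beta\ \le\ n(L_A)\ \le\ O\bigl(M(D+\beta\log T)\bigr).$$
*A grammar for $L_A$ can be built in time polynomial in $M,D,\log T$, and a DFA in time polynomial in $M,D,T$.*

*Proof.* [Lower bound] Let $N$ be a closed family containing $L_A$. Since $\beta\le M$, we may assume $|N|<M^2/2$. Put $E=\{e:Z^e\in N\}$.

Each $Z^{a_h}$ is a derivative of $L_A$ by a word of length $D-1$. It is therefore a product of at most $D$ members of $N$. By Lemma 3.1 these are powers of $Z$. Hence $|E|\ge\beta$.

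Call $(i,j)$ *used* if the prime factorization of some member of $N$ begins with $b_ib_j$. Fewer than $M^2/2$ pairs are used. Thus at least $M/2$ values of $j$ have an unused pair $(i,j)$. For such a pair and any $e\in E$, the language
$$p_{ij}\backslash Z^e=b_ib_jZ^{e-1}$$
is a product of at most two members. The first must be $b_i$, so the second is $b_jZ^{e-1}$. These second members differ for different pairs $(j,e)$. Hence $|N|\ge M\beta/2$.

[Upper bound] Start with a basis $E$ of size $\beta$, all of whose elements are below $T$. Close it under
$$e\mapsto\lfloor(e-1)/2\rfloor,\qquad e\mapsto\lceil(e-1)/2\rceil,$$
discarding zeros. At each depth, the descendants of one number take at most two consecutive values. The resulting set $E'$ therefore has $O(\beta\log T)$ elements. For each $e\in E'$, the number $e-1$ is a sum of at most two of them.

Put into $N$ the language $L_A$, the letters $b_i$, and all $Z^e$ and $b_jZ^{e-1}$ with $e\in E'$. For each $h$, write $a_h=e_1+\dots+e_D$ with $e_i\in E\cup\{0\}$, and add
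$$\#^iZ^{e_1+\dots+e_{i+1}}\qquad(1\le i\le D-2).$$

This family is closed. A derivative by $s_h$ or $\#$ is split by detaching the last summand. The derivative of $Z^e$ by $p_{ij}$ is $b_i\cdot b_jZ^{e-1}$. The remaining nonempty derivatives are $\{\varepsilon\}$ and the powers $Z^{e-1}$ with $e\in E'$. The size of $N$ is as claimed.

Taking $E=\{a_1,\dots,a_M\}$ gives the efficiently constructible grammar. For the DFA, take as states $L_A$ and the languages $\#^iZ^e$ (for $0\le i\le D-2$), $b_jZ^e$ and $b_ib_jZ^e$, with $0\le e<T$. □

The next lemma is a counting argument of the kind used for additive bases in [EN77].

**Lemma 4.3.** *Let the $a_h$ be independent and uniform in a set of $T_0$ positive integers below $T$. If $T_0\ge M^{2D}$ and $T\le T_0^2$, then*
$$\Pr[\beta_D(A)\le M/8]\le T_0^{-M/4}.$$

*Proof.* There are at most $T^{M/8}\le T_0^{M/4}$ candidate bases. Each represents at most $(M/8+1)^D\le T_0^{1/2}$ integers. It therefore represents all the $a_h$ with probability at most $T_0^{-M/2}$. □

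We now state the hypotheses. Let $V\in\mathbb Z_q^{M\times k}$ have independent random rows. A *noisy system* is $(V,Vu+e)$, where $u\in\mathbb Z_q^k$ is uniform and $e$ has independent error entries. A *random system* is $(V,y)$, where $y$ is uniform and independent of $V$.

**Hypothesis S (Sparse LPN).** For each integer $c\ge1$ there is a constant $K$ such that the following holds for every fixed prime $q$ and every fixed $\eta\in(0,1/2)$. Let $M=k^c$. Let each row be uniform among the vectors with exactly $K$ nonzero entries. Let each error be zero with probability $1-\eta$, and a uniform nonzero element otherwise. Then no probabilistic polynomial-time algorithm distinguishes noisy from random systems with advantage $\Omega(1/\log k)$.

**Hypothesis L (LWE).** Let $M$ and the prime $q\ge k$ be polynomially bounded in $k$. Let $V$ be uniform, and let the errors be rounded Gaussians of standard deviation $\sqrt k$. Then no probabilistic polynomial-time algorithm distinguishes the two systems with inverse-polynomial advantage for all large $k$.

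Assumptions of the first kind go back to Alekhnovich [Al03]; see [DIJL23] for larger fields. By Regev [Re09], Hypothesis L holds unless the length of a shortest lattice vector can be approximated within a polynomial factor, in the worst case, in quantum polynomial time.

**Theorem 4.1.** *Let $0<\epsilon<1/2$.*

1. *Under Hypothesis S, no minimizer, and hence no learner, guarantees $O(n^{2-\epsilon})$ nonterminals. Nor can one guarantee $O(m^{1/2-\epsilon}n)$.*
2. *Under Hypothesis L, the same holds for algorithms that receive a grammar and run in time polynomial in its size.*

*The alphabet is part of the input. Both statements cover randomized algorithms with success probability $2/3$.*

*Proof.* Fix an integer $c\ge10/\epsilon$ and put $M=k^c$.

[Parameters] In case 1, take $K$ from Hypothesis S and put $\theta=1/(8c)$. Fix a prime $q\ge(2K+2)^{1/\theta}$, and put
$$\eta=(2q)^{-1/\theta},\qquad \ell=\lceil4\log_qM\rceil.$$
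In case 2, take a prime $q\in[M^4,2M^4]$, and put $K=k\lceil\log_2q\rceil$ and $\ell=1$. In both cases put $d=K\ell$ and $D=2K$.

[Construction] Take $d$ systems with a common matrix $V$ and otherwise independent randomness. Their right-hand sides form a matrix with rows $y_1,\dots,y_M\in\{0,\dots,q-1\}^d$. For an integer vector $x=(x_0,\dots,x_{d-1})$, write $\langle x\rangle=\sum_ix_iq^i$. Set
$$a_h=\langle y_h+Kq\mathbf 1\rangle,$$
where $\mathbf 1$ is the all-ones vector. These integers are positive and below $T=2(K+1)q^d$.

By Lemma 4.2, a grammar for $L_A$ can be built in time polynomial in $k$. In case 1, $T$ itself is polynomial in $k$, so a DFA can be built as well.

[Random systems] Each $a_h$ is uniform on $T_0=q^d\ge M^{2D}$ values, and $T\le T_0^2$ for large $k$. Lemmas 4.2 and 4.3 give
$$n(L_A)\ge M^2/16$$
with probability $1-o(1)$.

[Noisy systems] Let $U_1,\dots,U_k\in\mathbb Z_q^d$ be the rows of the matrix whose columns are the $d$ secrets. Define a *pool* of vectors, with entries reduced to $\{0,\dots,q-1\}$. In case 1 it consists of all scalar multiples of the $U_i$. In case 2 it consists of the vectors $2^jU_i$ with $0\le j<\lceil\log_2q\rceil$.

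Modulo $q$, each $y_h$ is a sum of at most $K$ pool vectors and an error vector $e\in\{0,\dots,q-1\}^d$. In case 2 this follows by writing the entries of $V$ in binary. Reduction modulo $q$ subtracts at most $Kq$ from each coordinate. Over the integers we therefore have
$$y_h+Kq\mathbf 1=(\text{a sum of at most }K\text{ pool vectors})+(e+qf),\qquad f\in\{0,\dots,K\}^d.$$

Cut $e+qf$ into $K$ blocks of length $\ell$, and pad each block with zeros to length $d$. Since $\langle\cdot\rangle$ is linear, the nonzero values of the pool vectors and of the blocks that occur form a basis for sums of at most $D$ terms. We count the blocks.

In case 1, a block has more than $\theta\ell$ nonzero errors with probability at most
$$2^\ell\eta^{\theta\ell}=q^{-\ell}\le M^{-4}.$$
So with probability $1-o(1)$, none of the $KM$ blocks does. A block is determined by its part of $f$, its error positions and its error values. At each of the $K$ block positions, the number of possibilities is then at most
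$$(K+1)^\ell\,2^\ell\,q^{\theta\ell}\le q^{2\theta\ell}\le(qM^4)^{2\theta}=O(k).$$
Hence $\beta_D(A)=O(k)$, while $\log T=O(\log k)$.

In case 2, with probability $1-o(1)$ every error is congruent to an integer in $[-k,k]$. There are then at most $K(2k+1)(K+1)$ possible blocks. Hence $\beta_D(A)=O(k^3\log^2k)$, while $\log T=O(k\log^2k)$.

In either case Lemma 4.2 gives
$$n(L_A)=O(Mk^5)=O(M^{1+\epsilon/2}).$$
As $m=\Theta(M^2)$, both $n^{2-\epsilon}$ and $m^{1/2-\epsilon}n$ are $o(M^2)$.

[Distinguisher] Run the supposed algorithm, and accept if its output has fewer than $M^2/16$ nonterminals. This distinguishes $d$ noisy systems from $d$ random ones with advantage at least $1/3-o(1)$.

Given a single system, place it in a uniformly chosen column. Fill the earlier columns with fresh noisy systems on the same $V$, and the later columns with uniform vectors. The differences in acceptance probability telescope, giving advantage $\Omega(1/d)$. In case 1, $d=O(\log k)$, and in case 2, $d$ is polynomial in $k$. This contradicts the respective hypothesis. □

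**Note.** The nearly quadratic bound also holds when size is the number of rules. Replace $Z$ by a set of $M$ letters. Each nonterminal $Z^e$ then has $M$ rules, so the two inequalities of Lemma 4.2 hold for the least number of rules. The rest of the proof is unchanged.

### 4.3 A Lower Bound from NP-Hardness

We use two published results.

**Proposition A** [OWZ11]. *For every $\eta>0$ there is a $q_0$ such that the following cases are NP-hard to distinguish, for a list of equations $x+y-z=c$ with integer constants $c$.*

- *YES: an integer assignment satisfies at least a $1-\eta$ fraction of the equations.*
- *NO: for every $p\ge q_0$, no assignment modulo $p$ satisfies more than half.*

Weights, if present, are replaced by repetitions in the usual way.

In a *projection game*, two players receive a random pair of questions and answer separately. For each left answer, at most one right answer is accepted. The *value* is the largest acceptance probability. In a product of games, the questions are drawn independently and every game must be won.

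**Proposition B** [DS14, Theorem 1.8 and inequality (1.1)]. *There is an absolute constant $\gamma<1$ such that the product of any $r$ projection games, each of value at most $17/18$, has value at most $\gamma^r$. The games need not be equal.*

Fix $\eta>0$ with $1+\eta\le\gamma^{-1/4}$, and take an instance of Proposition A.

**[Separating the positions]** Make three copies $x^1,x^2,x^3$ of each variable, and add two variables $o^1,o^2$. Replace each equation $x+y-z=c$ by
$$x^1+y^2-z^3=c,\qquad x^1+o^2-x^3=0,\qquad o^1+y^2-y^3=0.$$
The YES condition is preserved. If all three equations hold, then giving each original variable $w$ the value $w^3-o^1-o^2$ satisfies the original equation. So in the NO case at least $1/6$ of the new equations fail. Write the new list as
$$x_{e,1}+x_{e,2}-x_{e,3}=c_e\qquad(e\in I).$$

**[The game]** For a prime $p\ge q_0$, choose $e\in I$ and $j\in\{1,2,3\}$ uniformly. Then choose $e'$ uniformly subject to $x_{e',j}=x_{e,j}$. The left player receives $e$ and answers $(u,v)\in\mathbb Z_p^2$. The right player receives $(e',j)$ and must answer $u$, $v$ or $u+v-c_e$, according as $j=1,2,3$. Each player's question is uniformly distributed.

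Choosing a random occurrence of each variable turns a right strategy into a random assignment. On an equation violated by that assignment, every left answer fails for some $j$. Thus the value is at most $17/18$ in the NO case.

Take the product of these games over the first $r$ primes that are at least $q_0$, and let $Q$ be the product of the primes. We shall take $r$ at most polylogarithmic in $|I|$, so $Q\le(3|I|)^r$ for large instances. Replace each left question by $3^rQ$ equally likely copies, which does not change the value. There are now
$$n_0=(3|I|)^rQ\ge Q^2$$
left questions $h$, and $n_0/Q$ right questions $x$. Call $(h,x)$ an *edge* if it has positive probability.

By the Chinese remainder theorem, the answers are elements $g\in\mathbb Z_Q^2$ and $\alpha\in\mathbb Z_Q$. The test on an edge has the form
$$\varphi_x(g)-c_{hx}=\alpha,$$
where $\varphi_x:\mathbb Z_Q^2\to\mathbb Z_Q$ is a surjective homomorphism depending only on $x$.

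**[The language]** For $g=(u,v)$ with $0\le u,v<Q$, put $[g]=u+Qv$. For an integer $s\ge0$, put
$$\delta(s)=(s,\lfloor s/Q\rfloor)\bmod Q.$$
Then $\delta([g])=\delta(Q^2+[g])=g$. With $C=\{(0,0),(0,1)\}$, we also have
$$\delta(s+s')\in\delta(s)+\delta(s')+C.\tag{1}$$

Treat the questions as letters, and take a further letter $z$. For each edge $(h,x)$ and each $f\in\mathbb Z_Q^2$ with $\varphi_x(f)=c_{hx}$, let $L$ contain the word
$$a_{hxf}\;h\;z^{Q^2+[f]}\;x,$$
where $a_{hxf}$ is a new letter. The total length of these words is polynomial in $n_0$, so their prefix tree is a DFA of polynomial size.

**Lemma 4.4.** *In the YES case, $n(L)\le9(1+\eta)^rn_0$. In the NO case, $n(L)\ge\gamma^{-r/2}n_0/10$.*

*Proof.* [YES] The integer assignment defines a right answer $\alpha_x$ for each $x$. For a satisfied equation, one left answer agrees with all three variables. For a violated equation, two left answers between them agree with all three. Taking products gives each $h$ a list that contains an accepted answer for every edge at $h$. The average list size is at most $(1+\eta)^r$.

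Put into $N$:

- the words $hz^{[g]}$, for $g$ in the list of $h$;
- the words $z^sx$ with $0\le s<2Q^2$ for which $\delta(s)+C$ meets $\varphi_x^{-1}(-\alpha_x)$;
- the letters $x$, the words $z^s$ with $0<s<2Q^2$, and $L$.

The second group has at most $4Q$ words for each $x$. The third has at most $4n_0$ members. Hence $|N|\le9(1+\eta)^rn_0$.

Consider a word $hz^{Q^2+[f]}x$. Choose an accepted $g$ in the list of $h$, and put $s=Q^2+[f]-[g]$. By (1), $f-g\in\delta(s)+C$. Moreover $\varphi_x(f-g)=-\alpha_x$. So the word is the product of the members $hz^{[g]}$ and $z^sx$. All other nonempty derivatives by a letter are products of at most two members of the third group. Thus $N$ is closed.

[NO] Let $N$ be a closed family containing $L$, of size $\lambda n_0$. Define
$$G_h=\{\delta(s):hz^s\in N,\text{ or }hz^sx\in N\text{ for some }x\},$$
$$B_x=\{(0,0)\}\cup\bigcup_{z^sx\in N}(\delta(s)+C).$$
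Each word $hz^{Q^2+[f]}x$ is a member of $N$ or a product of two. By (1), every edge satisfies
$$\varphi_x^{-1}(c_{hx})\subseteq G_h+B_x.\tag{2}$$

In particular, all $G_h$ are nonempty. Their average size is at most $\lambda$, so $\lambda\ge1$. The average size of $B_x$ is at most $2\lambda Q+1\le3\lambda Q$. By Markov's inequality, with probability at least $1/2$ a random edge has
$$|G_h|\le4\lambda\quad\text{and}\quad|B_x|\le12\lambda Q.$$

Let the left player answer a uniform $g\in G_h$. Let the right player answer $-\varphi_x(g')$ for a uniform $g'\in B_x$. By (2), at least $Q$ pairs $(g,g')$ win on each edge. Hence the value is at least $1/(96\lambda^2)$. Proposition B gives $\lambda\ge\gamma^{-r/2}/10$. □

**Theorem 4.2.** *Let the alphabet be part of the input.*

1. *For each constant $R$, no minimizer guarantees at most $Rn$ nonterminals unless P = NP. This holds even when word lengths are bounded by a constant depending on $R$.*
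2. *For $0<\epsilon<1$, no minimizer guarantees at most $2^{(\log n)^{1-\epsilon}}n$ nonterminals unless every problem in NP has a deterministic quasi-polynomial algorithm.*

*The same statements hold for learners.*

*Proof.* The two bounds of Lemma 4.4 differ by a factor of at least $\gamma^{-r/4}/90$. For part 1, take $r$ to be a sufficiently large constant. Then $Q$ is constant, and all words have length at most $2Q^2+2$.

For part 2, take $r=\lceil(\log|I|)^{1/\epsilon}\rceil$. The construction takes quasi-polynomial time, and
$$\log n=O(r\log|I|)=O(r^{1+\epsilon}).$$
Thus $(\log n)^{1-\epsilon}=o(r)$, and the supposed guarantee separates the two cases. Lemma 4.1 transfers both parts to learners. □

### 4.4 The Binary Alphabet

We adapt the vertex-cover gadget used for the smallest grammar problem in [CLL05].

**Theorem 4.3.** *There is a constant $R>1$ such that, unless P = NP, no minimizer or learner guarantees at most $Rn$ nonterminals. This holds even for finite languages over $\{0,1\}$ whose minimum grammars have thickness at most 6.*

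*Proof.* Minimum vertex cover in cubic graphs is NP-hard to approximate within some factor greater than 1 [AK00]. Take such a graph, with vertices $1,\dots,\nu$ and cover number $\tau\ge\nu/2$. Define the distinct primes
$$O=\{0\},\qquad Y_0=\{0,1\},\qquad Y_u=\{1\}\cup0Y_{u-1}\quad(1\le u\le\nu).$$
Let $w_1,\dots,w_M$ list the following distinct products:

- the primes $O,Y_0,\dots,Y_\nu$;
- $OY_uY_0$ and $Y_0Y_uO$, for each vertex $u$;
- $OY_uOY_vO$, for each edge $uv$ with $u<v$.

Put $S_M=\{0\}\cup1w_M$, and $S_j=0S_{j+1}\cup1w_j$ for $j<M$. Let $L=S_1$. This language is finite and has a DFA of polynomial size. Every nonempty derivative has norm at most 6, which bounds the thickness of a minimum grammar.

The $S_j$ differ from each other, from $O$ and from the $Y_u$. They are prime, by downward induction. Indeed, $S_M$ has norm 1. If $S_j$ were composite, its derivatives $S_{j+1}$ and $w_j$ would end in the same prime, and they do not.

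We claim that $n(L)=M+3\nu+2+\tau$. A closed family containing $L$ must contain all of the following.

- It contains the $M+\nu+2$ primes above, since each is a derivative of $L$.
- For each vertex $u$, it contains a factor of length at least two of $OY_uY_0$, and one of $Y_0Y_uO$. These are $2\nu$ distinct members.
- For each edge, it contains a factor of length at least three of $OY_uOY_vO$. Such factors do not contain $Y_0$, so they have not yet been counted. Selecting one vertex from each gives a vertex cover, so there are at least $\tau$ of them.

Conversely, take the primes, all $OY_u$ and $Y_uO$ for vertices $u$, and $OY_uO$ for $u$ in a minimum cover. An edge word splits as $(OY_uO)(Y_vO)$ or as $(OY_u)(OY_vO)$. The vertex words split as $(OY_u)Y_0$ and $Y_0(Y_uO)$. Every other nonempty derivative by a letter has at most two prime factors. The family is closed, which proves the claim.

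Since $M+3\nu+2=O(\tau)$, approximating $n(L)$ within $1+\epsilon$ approximates $\tau$ within $1+O(\epsilon)$. □

### 4.5 An Approximation Algorithm

Let $\Pi$ be the set of primes occurring in the nonempty derivatives $w\backslash L$. Let $\sigma\in\Pi^+$ be the factorization of $L$. For $P\in\Pi$, let $\rho(P,a)\in\Pi^*$ be the factorization of $a\backslash P$, when that language is nonempty. These data form the *prime normal form*. It can be computed from a grammar in time polynomial in its size and thickness [BCFR06].

A *straight-line program* is a grammar in Chomsky normal form with one rule per variable, generating a single word. Let $\zeta(\omega)$ be the least number of pieces into which $\omega$ can be cut so that each piece is a letter or a factor of the preceding text.

**Proposition C** [Ry03]. *Every straight-line program for $\omega$ has size $\Omega(\zeta(\omega))$. One of size $O(\zeta(\omega)\log(2|\omega|))$ and height $O(\log(2|\omega|))$ can be computed in polynomial time.*

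In a program of height $H$, each factor of the generated word is a product of $O(H)$ values of variables.

**Theorem 4.4.** *From a grammar of thickness $t$ for $L$, one can compute a grammar for $L$ with*
$$O\bigl(n\,\min(m,n^2)\log^6(2nt)\bigr)$$
*nonterminals, where $n=n(L)$. The time is polynomial in $t$ and the size of the given grammar.*

*Proof.* Put $\lambda=\log_2(2nt)$ and $\mu=\min(m,n^2+n+1)$. Let $W$ consist of $\sigma$ and all the words $\rho(P,a)$. For the analysis, fix a minimum closed family $N$ containing $L$.

Every $P\in\Pi$ is the first prime of some derivative of $L$, and hence of some member $P\xi\in N$. Each $\rho(P,a)\xi$ is a product of at most two members. It follows that:

- $|\Pi|\le n$;
- each $P$ has at most $\mu$ distinct words $\rho(P,a)$, so $|W|=O(n^3)$;
- each word of $W$ is a product of at most two prefixes of members of $N$.

The same reasoning for the given grammar shows that words of $W$ have length at most $2t$. In the grammar formed from $N$, every member is reached from $\sigma$ through fewer than $n$ rules. So the members are words over $\Pi$ of length at most $2nt$.

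[Step 1: a small set of sources] For $X\in N$, let $X'$ be its longest prefix that is a factor of a word of $W$. Cut any factor of a word of $W$ into two halves. By the third property, one half is a factor of some $X'$.

Start with the words of $W$ as *segments*. In each round, halve every segment of length at least two. Say that a word *serves* a segment if it contains one of the halves. At most $n$ factors of words of $W$ suffice to serve all these segments, namely the $X'$. Greedy set cover therefore finds $O(n\lambda)$ such factors. Discard a served half of each segment and keep the other half.

After $O(\lambda)$ rounds, only single primes remain. Let $B$ consist of the selected words and $\Pi$. Then $|B|=O(n\lambda^2)$, and each word of $W$ is a product of $O(\lambda)$ factors of words of $B$.

[Step 2: a dictionary] Let $\omega$ be the concatenation of the words of $B$. Let $\omega_0$ be the concatenation of the members of $N$ in order of nondecreasing norm.

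For $P\xi\in N$, let $a$ begin a shortest word of that language. Then $\rho(P,a)\xi$ is a product of at most two members of smaller norm. Thus $P\xi$ consists of one prime and at most two factors of earlier members. Each word of $B$ consists of at most two factors of members. Hence $\zeta(\omega_0\omega)=O(n\lambda^2)$.

By Proposition C, the word $\omega_0\omega$ has a program of size $O(n\lambda^3)$ and height $O(\lambda)$. Its factor $\omega$ therefore has one of size $O(n\lambda^3)$, so $\zeta(\omega)=O(n\lambda^3)$.

Apply the algorithm of Proposition C to $\omega$, and let $\Delta$ be the set of values of the variables. Then $|\Delta|=O(n\lambda^4)$, and every factor of $\omega$ is a product of $O(\lambda)$ words of $\Delta$.

[Step 3: the grammar] For each $P\xi\in\Delta$ and each distinct word $\rho(P,a)$, write $\rho(P,a)\xi$ as a product $d_1\cdots d_j$ of $O(\lambda^2)$ words of $\Delta$. Do the same for $\sigma$. Let $N'$ contain all nonempty tails $d_i\cdots d_j$ of these products. Then $\sigma\in N'$ and $|N'|=O(n\mu\lambda^6)$.

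If $d_i=P'\xi'$, a nonempty derivative of the tail $d_i\cdots d_j$ by a letter $b$ equals
$$\bigl(\rho(P',b)\xi'\bigr)\cdot\bigl(d_{i+1}\cdots d_j\bigr).$$
Each factor is the empty product or belongs to $N'$. Hence $N'$ is closed, and Lemma 3.2 gives the grammar. All three steps take polynomial time, and none needs to know $N$ or $n$. □

## 5. Concluding Remarks

Unless P = NP, the polynomial running time and the minimality asserted in [Yo88] cannot both hold, even over two letters. Our proofs make no use of the details of that algorithm.

Consider algorithms that minimize a given grammar in time polynomial in its size and thickness. Under Hypothesis S, and up to logarithmic factors, the best achievable exponent of $n$ lies between 2 and 3. The best exponent of $m$ in the approximation factor lies between $1/2$ and $1$. We have not closed either gap, nor obtained a polynomial factor from P ≠ NP alone.

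The restriction to 2-standard form matters. The proof that $|\Pi|\le n$ also applies to simple grammars with unrestricted right-hand sides. Among those grammars, the prime normal form with an added start symbol is within one nonterminal of the minimum. The hardness arises in dividing its right-hand sides into two reusable parts.
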